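# Binary Measurement Error Models with Fewer Instruments than Mismeasured Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Instrumental variable methods for generalized linear measurement error models usually require one instrument for each mismeasured covariate. We ask how many are really needed when the response is binary. The link is known and analytic, and the exogenous variables vary over an open set and shift the response. The first stage is linear, with an independent error of unknown density that has an exponential moment. The measurement error has conditional mean zero. We give a cumulant rank condition that is sufficient for local identification and, when the measurement error is nondegenerate and the mismeasured covariates affect the response, also necessary. It can hold with one instrument, or none, for any number of covariates. For the probit link and a regular design, the same condition gives a closed-form root-n estimator whose penalized version has the oracle property. We then determine how many covariates one bounded instrument can handle in the probit model with bounded parameters and sub-Gaussian first-stage error. With $p\sim s\log n/\log\log n$ covariates and $s<1$, the minimax rate over the best-conditioned designs is $n^{-(1-s)/2+o(1)}$. For $s\ge1$, no design admits a polynomial rate that is uniform over nearby designs and measurement error laws.

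**Keywords:** measurement error; instrumental variable; order condition; probit model; cumulant; oracle property; minimax rate

## 1. Introduction

Studies of a binary outcome often involve several predictors that are subject to measurement error (ME). Examples are the intakes of different nutrients, or a battery of questionnaire scores. The errors are typically correlated with each other, and their size depends on the true values. The instrumental variable (IV) method suits such data because it needs only that the errors have conditional mean zero. However, it is rarely possible to find an instrument for every predictor.

IV estimation of nonlinear ME models was developed by Hausman et al. (1991), Newey (2001), Schennach (2007) and Wang and Hsiao (2011). Abarin and Wang (2012) treated generalized linear models, and Xu et al. (2015) treated binary responses. Xue and Wang (2024) added a penalty and obtained the oracle property. They assume that the first-stage error has a parametric density and that the first-stage matrix has full row rank. Thus $p$ mismeasured covariates require at least $p$ instruments. They leave the case of many mismeasured covariates open.

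Another line of work replaces instruments by non-normality. It goes back to the cumulant equations of Geary (1942) and the theorem of Reiersøl (1950). Ben-Moshe (2021) gave necessary and sufficient conditions for linear models with several mismeasured regressors. His errors are independent of the regressors, and are either mutually independent or jointly normal. For one mismeasured regressor, Schennach and Hu (2013) identified nonlinear models with independent errors. Ben-Moshe et al. (2017) identified additive and polynomial models from conditional moments of the kind used here. Under general endogeneity, the order condition can be relaxed if the first stage is nonlinear or contains interactions (Caetano and Escanciano 2021; Gao and Wang 2023).

These results do not cover a binary response with several mismeasured covariates, a linear first stage of deficient rank, and errors restricted only in their conditional mean. In this paper, we determine how many instruments that model needs. Under the conditions in Appendix A, which include a known link and continuously varying exogenous variables, we obtain three results.

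First, the exact condition for local identification is that the first-stage matrix and certain cumulant vectors together span $\mathbb R^p$. When it holds, the conditional moments used by Xue and Wang (2024) suffice. When it fails, the entire distribution of the data does not. Second, in the probit model this condition yields root-n estimation and oracle variable selection, with no model for the first-stage error. Third, in the probit model with bounded parameters and sub-Gaussian first-stage error, one bounded instrument can handle up to $(1+o(1))\log n/\log\log n$ covariates at a polynomial minimax rate, and no more.

Section 2 gives the model and the identification result. Section 3 treats estimation in the probit model, and Section 4 lets the number of covariates grow. Section 5 contains examples and Section 6 a discussion. Assumptions and proofs are in Appendix A.

## 2. The Model and Identification

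Let $X\in\mathbb R^p$ be the error-prone covariates, $Z\in\mathbb R^q$ the error-free covariates and $W\in\mathbb R^l$ the instruments. Write $V=(W^T,Z^T)^T\in\mathbb R^d$. Either $l$ or $q$ may be zero. We observe iid copies of $(Y,X^*,V)$, where $Y\in\{0,1\}$ and

$$P(Y=1\mid X,X^*,V)=g(\eta),\qquad \eta=\alpha+\beta_x^TX+\beta_z^TZ, \tag{1}$$

$$X^*=X+\delta,\qquad E(\delta\mid X,V)=0, \tag{2}$$

$$X=\Gamma W+\Pi Z+U,\qquad U\text{ independent of }V,\quad EU=0. \tag{3}$$

For $\Pi=0$ this is the binary model of Xue and Wang (2024), except that the rank of $\Gamma$ is unrestricted and the density of $U$ is unknown. We write the known link as $g(t)=P(t+\epsilon>0)$ with $E\epsilon=0$. If $\epsilon$ is normal, we scale it to be standard, which gives the probit link $\Phi$ with density $\varphi$.

Let $\psi=(\alpha,\beta_x^T,\beta_z^T)^T$. A *structure* is a choice of parameters and of a law of $(Y,X,X^*,V)$ satisfying (1)–(3), in which $\delta$ is integrable, $U$ has a density, and $Ee^{a\|U\|}<\infty$ for some $a>0$. The *identified set* $\mathcal I$ consists of the values of $\psi$ in all structures that give the true law of $(Y,X^*,V)$. We call $\psi$ *locally identified* if it is an isolated point of $\mathcal I$.

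Put $\tilde X=(1,X^T,Z^T)^T$, define $\tilde X^*$ likewise, and let

$$B=\begin{pmatrix}0&0\\ \Gamma&\Pi\\ 0&I_q\end{pmatrix},\qquad \theta=B^T\psi,\qquad T=\beta_x^TU,\qquad R=X^*-\Gamma W-\Pi Z.$$

Then $\eta=\alpha+\theta^TV+T$. For $z$ near zero, define

$$\kappa(z)=\frac{E(Ue^{zT})}{Ee^{zT}}=\sum_{k\ge2}\kappa_k\frac{z^{k-1}}{(k-1)!},\qquad \tau(z)=\frac{E(\epsilon e^{z\epsilon})}{Ee^{z\epsilon}}=\sum_{k\ge2}\tau_k\frac{z^{k-1}}{(k-1)!}.$$

Here $\kappa_k\in\mathbb R^p$ is the joint cumulant of $U$ with $k-1$ copies of $T$, and $\tau_k$ is the $k$th cumulant of $\epsilon$. Finally, let

$$r_2=\operatorname{rank}(\Gamma,\kappa_2,\kappa_3,\dots),\qquad r_3=\operatorname{rank}(\Gamma,\kappa_3,\kappa_4,\dots).$$

**Theorem 1.** *Suppose Assumptions A1 and A2 hold.*

*(a) Every element of $\mathcal I$ has the form $c\psi+(0,h^T,-h^T\Pi)^T$, where $c>0$, $h\in\mathbb R^p$ and*

$$\Gamma^Th=0,\qquad h^T\kappa_k=(c-c^{1-k})\tau_k\quad\text{for all }k\ge2. \tag{4}$$

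*(b) For the probit link, $r_3=p$ implies $\mathcal I=\{\psi\}$. For any other link, $r_2=p$ implies that $\mathcal I$ has at most $1+p-\operatorname{rank}\Gamma$ elements. For the logit and complementary log-log links, $r_2=p$ and $E(\|U\|e^T)<\infty$ imply $\mathcal I=\{\psi\}$.*

*(c) Suppose Assumption A3 also holds. If $r_2<p$, or if the link is probit and $r_3<p$, then $\mathcal I$ contains a nonconstant continuous curve starting at $\psi$.*

Thus, under Assumptions A1–A3, local identification is equivalent to $r_3=p$ for the probit link and to $r_2=p$ for every other link.

For sufficiency, the index $\theta^TV$ acts like the special regressor of Lewbel (2000). It reveals, up to scale, the law of $T+\epsilon$ and the regression of $U$ on $T+\epsilon$. Each cumulant order then gives one equation of Geary's type, and so does the work of an instrument. Since $X^*$ enters only linearly, the higher moments of $\delta$ play no role. The probit link loses one equation because normal noise can be moved between $\epsilon$ and $T$.

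**Corollary 1.** *Let $U=HF$, where $H$ is a nonsingular matrix and $F$ has $p$ independent components, exactly $p_0$ of which are normal. Fix the law of $F$ and any $\beta_x\ne0$. For Lebesgue almost every $(H,\Gamma)$,*

$$r_3=\min(p,\,l+p-p_0),\qquad r_2=\min(p,\,l+p-p_0+1).$$

*For such $(H,\Gamma)$ and under Assumptions A1–A3, $\psi$ is locally identified if and only if $l\ge p_0$ for the probit link, and if and only if $l\ge p_0-1$ for any other link.*

So the order condition should count normal factors, not mismeasured covariates.

## 3. Probit ME Model

Let $g=\Phi$ and $\mu(v)=E(Y\tilde X^*\mid V=v)$, with first component $\mu_0(v)=E(Y\mid V=v)$. Let $\partial$ denote differentiation in a coordinate of $v$ whose coefficient in $\theta$ is nonzero. We label this coordinate 1 and write $B_1$ for the corresponding column of $B$. Since $\mu(v)=E\{\tilde X\Phi(\eta)\mid V=v\}$,

$$D(v):=\partial\mu(v)-B_1\mu_0(v)=\theta_1E\{\tilde X\varphi(\eta)\mid V=v\}. \tag{5}$$

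From $\varphi'(\eta)=-\eta\varphi(\eta)$ and $\eta=\psi^T\tilde X$, we obtain

$$\partial^2\mu_0+b^TD=0,\qquad b=\theta_1\psi,\qquad b^TB_1=\theta_1^2. \tag{6}$$

This is a form of Tweedie's formula (see Efron 2011). It is linear in $b$ and does not involve the law of $U$.

Let $\mathcal C=[-1,1]^d$ and $\omega(v)=(1-v_1^2)^2$. All integrals in $v$ are over $\mathcal C$. The estimator is calculated as follows.

1. Estimate $\Gamma$ and $\Pi$ by regressing $X^*$ on $V$. This gives $\hat B_1$.
2. Using the observations with $V_i\in\mathcal C$, regress $Y\tilde X^*$ on the polynomials in $V$ of total degree at most $N=\lceil\log n\rceil$. Call the fit $\hat\mu$, and put $\hat D=\partial\hat\mu-\hat B_1\hat\mu_0$.
3. With $\hat G=\int\hat D\hat D^T\omega$, compute

$$\hat b=-\hat G^{-1}\int\hat D\,(\partial^2\hat\mu_0)\,\omega,\qquad \tilde\psi=\operatorname{sign}\Big(\int\partial\hat\mu_0\Big)\frac{\hat b}{|\hat b^T\hat B_1|^{1/2}}.$$

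For variable selection we use the least squares approximation of Wang and Leng (2007), with the SCAD penalty $p_\lambda$ of Fan and Li (2001). Let the symmetric matrices $A_n$ converge in probability to a positive definite matrix $A$. Define $\hat\psi$ as a global minimizer over $u=(u_0,\dots,u_{p+q})^T$ of

$$Q_n(u)=\tfrac12(u-\tilde\psi)^TA_n(u-\tilde\psi)+\sum_{j\ge1}p_{\lambda_n}(|u_j|).$$

Let $J$ index the intercept and the nonzero slopes.

**Theorem 2.** *Let the link be probit and suppose Assumptions A2 and A4 hold. The matrix $G=\int DD^T\omega$ is nonsingular if and only if $r_3=p$. In that case:*

*(a) $\sqrt n(\tilde\psi-\psi)\to_dN(0,\Omega)$, where $\Omega=E(KK^T)$ and $K$ is given in (A5).*

*(b) If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then $P(\hat\psi_{J^c}=0)\to1$ and*

$$\sqrt n(\hat\psi_J-\psi_J)\to_dN\big(0,\;A_{JJ}^{-1}(A\Omega A)_{JJ}A_{JJ}^{-1}\big).$$

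Since $G$ depends only on the law of the data, so does the rank condition. The coordinate used in $\partial$ need not be known in advance, because $\int\partial\mu_0/\partial v_j$ is a positive multiple of $\theta_j$. By Lemma A1, the first $j$ with $|\int\partial\hat\mu_0/\partial v_j|>n^{-1/4}$ is the first $j$ with $\theta_j\neq0$, with probability tending to one.

## 4. One Instrument and Many Covariates

Theorem 2 allows any fixed $p$ with one instrument. We now ask how large $p$ can be relative to $n$. Take the probit link with $l=1$ and $q=0$, and write $\Gamma=\gamma$ and $\beta_x=\beta$. Let $W$ take values in $[-1,1]$, with a fixed density lying between two positive constants. Let $\mathcal P_p(M)$ be the class of structures such that

$$|\alpha|,\ \|\beta\|,\ \|\gamma\|\le M,\qquad|\theta|\ge1/M,\qquad \max_jE(\delta_j^2\mid W)\le M^2,$$

and $Ee^{u^TU}\le e^{M^2\|u\|^2/2}$ for all $u$.

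By a *design* we mean $(\alpha,\beta,\gamma)$ together with the law of $U$. We measure its conditioning by $\Lambda=\lambda_{\min}(G)^{1/2}$, and put

$$\mathcal P_p^*(M)=\{\text{structures in }\mathcal P_p(M)\text{ with }\Lambda\ge(Mp)^{-p/2}\}.$$

**Theorem 3.** *Let $p=p_n\ge3$.*

*(a) For every $M$ there are constants $C$ and $M'$ with the following property. Every structure in $\mathcal P_p(M)$ has $\Lambda\le(C/p)^{p/2}$. Moreover, given any such structure, there are two structures in $\mathcal P_p(M')$, the first having the given design, whose slope vectors are at distance*

$$\varepsilon_n=\frac{\min\{1,\ n^{-1/2}(p/C)^{p/2}\}}{\log n}.$$

*The total variation distance between their laws for $n$ observations tends to zero, uniformly in $p$ and in the given structure.*

*(b) Suppose $p\log\log n/\log n\to s\in[0,1)$, and let $M$ exceed an absolute constant. For every $a>0$,*

$$\sup_{\mathcal P_p^*(M)}P\big(\|\tilde\psi-\psi\|>n^{-(1-s)/2+a}\big)\to0,$$

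$$\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup_{\mathcal P_p^*(M)}P\big(\|\check\psi-\psi\|>n^{-(1-s)/2-a}\big)\ge\tfrac12,$$

*where the infimum is over all estimators.*

By part (a), the designs in $\mathcal P_p^*(M)$ are the best conditioned, up to a factor $C^p$. If $p\log\log n/\log n\to s<\infty$, then $p^p=n^{s+o(1)}$ and $C^p=n^{o(1)}$. Hence $\varepsilon_n=n^{-o(1)}$ when $s=1$, and $\varepsilon_n=1/\log n$ for large $n$ when $s>1$. Polynomial rates therefore end at $p\sim\log n/\log\log n$. The constant is one, whatever the fixed strength and density of the instrument.

## 5. Examples

**Example 1.** If $U$ is normal, then $\kappa_k=0$ for $k\ge3$. Under Assumptions A1–A3, the probit model then needs $\operatorname{rank}\Gamma=p$, whereas the logit model needs only $\operatorname{rank}(\Gamma,\operatorname{Var}(U)\beta_x)=p$. More generally, if $E(U\mid T)$ is linear in $T$, as for elliptical laws, then all $\kappa_k$ are parallel and at most one instrument is saved.

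**Example 2.** Let $U$ have iid centered standard exponential components. The $j$th entry of $\kappa_k$ is $(k-1)!\,\beta_{xj}^{k-1}$. For $\beta_x=(3,1.5,2,0)^T$, the vectors $\kappa_3,\kappa_4,\kappa_5$ span the first three coordinates. One instrument that moves $X_4$ therefore gives $r_3=4$. Here the only covariate that needs an instrument is the inactive one.

**Example 3.** For a response with mean $g(\eta)=\eta$, the two moments are $E(Y\mid V)=\alpha+\theta^TV$ and $E(YR\mid V)=\kappa_2$. For $g(\eta)=e^\eta$, they are $e^{\alpha+\theta^TV}Ee^T$ and $E(Y\mid V)\kappa(1)$, when finite. If $\beta_x\neq0$, the vectors $\kappa_2$ and $\kappa(1)$ have positive inner product with $\beta_x$. Hence, for small $h$ with $\Gamma^Th=0$, each equals $\bar\Sigma(\beta_x+h)$ for some positive definite $\bar\Sigma$. A first-stage error $N(0,\bar\Sigma)$, with slopes $(\beta_x+h,\ \beta_z-\Pi^Th)$ and a suitable intercept, reproduces both moments. For the linear and log-linear links, these moments therefore do require full rank.

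## 6. Conclusions and Discussion

In binary ME models, full rank of the first stage can be replaced by a cumulant rank condition, and that condition cannot be weakened. In the probit model, missing instruments do not change the root-n rate when $p$ is fixed. With one bounded instrument, they cost a factor of about $\sqrt{p!}$ at the best designs.

The results have three limits. Identification relies on the known link and on the independence of $U$ and $V$. The estimation theory covers only the probit link. The lower bound in Theorem 3 uses errors whose distribution depends on $X$, as (2) permits, so faster rates may be possible if $\delta$ is known to be independent of $X$.

## Appendix A

We use the following conditions. Assumptions A2–A4 are imposed on the true structure only.

**Assumption A1.** $E\epsilon=0$, $Ee^{a|\epsilon|}<\infty$ for some $a>0$, and $g$ extends to a bounded analytic function on a strip around the real axis.

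This holds for the probit and logit links, and for the complementary log-log link after a shift of the intercept.

**Assumption A2.** The support of $V$ has nonempty interior, $E\|V\|^2<\infty$, $\beta_x\ne0$ and $\theta\ne0$.

**Assumption A3.** $\operatorname{Var}(\delta\mid X,V)\succeq c_0I_p$ for some $c_0>0$, and $E(\|\delta\|^3\mid X,V)$ is bounded.

**Assumption A4.** On $\mathcal C$, the vector $V$ has a density $f$ lying between two positive constants. Also, $E(\|\delta\|^2\mid V)$ is bounded.

We also use the theorem of Marcinkiewicz (1939) in this form: a nondegenerate, non-normal variable whose moment generating function is finite near zero has infinitely many nonzero cumulants.

**Proof of Theorem 1a.** Mark with bars the elements of a second structure that gives the same observed law. The function $E(X^*\mid V)$ determines $B$, so $\bar B=B$. Put

$$m_0(t)=Eg(t+T),\qquad m(t)=E\{Ug(t+T)\}.$$

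By (1)–(3), $E(Y\mid V)=m_0(\alpha+\theta^TV)$ and $E(YR\mid V)=m(\alpha+\theta^TV)$. These functions are real analytic by Assumption A1. Hence the identities

$$m_0(\alpha+\theta^Tv)=\bar m_0(\bar\alpha+\bar\theta^Tv),\qquad m(\alpha+\theta^Tv)=\bar m(\bar\alpha+\bar\theta^Tv) \tag{A1}$$

extend from the support of $V$ to all of $\mathbb R^d$.

The link is monotone, analytic and nonconstant, so $m_0$ and $\bar m_0$ are strictly increasing. Thus $\bar\theta^Tv$ is a strictly increasing function of $\theta^Tv$, which forces $\bar\theta=c\theta$ with $c>0$. Put $h=\bar\beta_x-c\beta_x$. The equation $B^T(\bar\psi-c\psi)=0$ gives $\Gamma^Th=0$ and $\bar\beta_z=c\beta_z-\Pi^Th$.

Let $S=T+\epsilon$ with $\epsilon$ independent of $U$, and define $\bar S$ likewise. The first identity in (A1) says that $\bar S+\bar\alpha-c\alpha$ has the law of $cS$. Taking means gives $\bar\alpha=c\alpha$. The second identity then says that $E(\bar U1\{\bar S>x\})=E(U1\{cS>x\})$ for all $x$. Hence, for small $z$,

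$$Ee^{z\bar S}=Ee^{czS},\qquad E(\bar Ue^{z\bar S})=E(Ue^{czS}).$$

The ratio of these equations gives $\bar\kappa(z)=\kappa(cz)$. The logarithmic derivative of the first gives

$$\bar\beta_x^T\bar\kappa(z)+\tau(z)=c\{\beta_x^T\kappa(cz)+\tau(cz)\}.$$

Replacing $z$ by $z/c$, we obtain

$$h^T\kappa(z)=c\tau(z)-\tau(z/c). \tag{A2}$$

Comparing coefficients gives (4). $\square$

**Proof of Theorem 1b.** For the probit link, $\tau_k=0$ for $k\ge3$. So (4) and $r_3=p$ give $h=0$, and the case $k=2$ then gives $c=1$.

Now let $\epsilon$ be non-normal and $r_2=p$. Each $c$ admits at most one $h$ in (4), and $c=1$ admits only $h=0$. Suppose $(c_i,h_i)$, $i=1,\dots,r$, solve (4) with distinct $c_i\ne1$, and suppose $\sum_ia_ih_i=0$. By the theorem of Marcinkiewicz,

$$\sum_ia_i(c_i-c_i^{1-k})=0$$

for infinitely many $k$. By Rolle's theorem, a nontrivial combination of $r+1$ distinct real exponentials has at most $r$ real zeros. Hence all $a_i=0$. The $h_i$ are therefore linearly independent elements of $\ker\Gamma^T$, and $r\le p-\operatorname{rank}\Gamma$.

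For the logit link, $Ee^{z\epsilon}=\pi z/\sin\pi z$. For the complementary log-log link, it is the gamma function at $1-z$ times an exponential. In both cases $\tau$ is analytic on $[0,1)$ and tends to infinity as $z\uparrow1$. If $E(\|U\|e^T)<\infty$, then $\kappa$ is analytic and bounded on $[0,1)$. So (A2) holds on $[0,\min(1,c))$. If $c\ne1$, exactly one term on its right side is unbounded at the endpoint, which is a contradiction. Hence $c=1$ and $h=0$. $\square$

**Proof of Theorem 1c.** If $r_2<p$, take $h_0\ne0$ orthogonal to the columns of $\Gamma$ and to all $\kappa_k$. Then $(c,h)=(1,ah_0)$ solves (4) for every $a\ge0$.

If the link is probit and $r_3<p$, take $h_0\ne0$ orthogonal to the columns of $\Gamma$ and to $\kappa_3,\kappa_4,\dots$, with sign chosen so that $h_0^T\kappa_2\ge0$. Then $(c,ah_0)$ solves (4), where $c\ge1$ is defined by $c-1/c=ah_0^T\kappa_2$.

Put $\bar\psi=c\psi+(0,h^T,-h^T\Pi)^T$. Since $B^T\bar\psi=c\theta\neq0$, distinct pairs $(c,h)$ give distinct $\bar\psi$. It remains to construct a structure with parameter $\bar\psi$ and the true observed law.

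*The index.* Let $\zeta\sim N(0,c^2-1)$, so that $\zeta=0$ if $c=1$, and let $\bar\epsilon$ be a copy of $\epsilon$. Take these independent of each other and of $(U,V,\delta)$. In both cases above, $(\zeta+\bar\epsilon)/c$ has the law of $\epsilon$. We may therefore realize the true structure with

$$Y=1\{c\eta+\zeta+\bar\epsilon>0\}.$$

The variable $\bar T=cT+\zeta$ has a density. By (A2), for small $z$,

$$\frac{E\{(\bar\beta_x^TU-\bar T)e^{z\bar T}\}}{Ee^{z\bar T}}=h^T\kappa(cz)-(c^2-1)z=0.$$

Uniqueness of Laplace transforms gives $\bar\beta_x^TE(U\mid\bar T)=\bar T$. In particular, $\bar\beta_x\ne0$.

*The other directions.* The vector $E(U\mid\bar T)$ need not have a density, so we add to it a part of $\delta$. Let $\delta_L=\delta1\{\|\delta\|\le L\}$. By Assumption A3, $C_L=E(\delta\delta_L^T\mid U,V)\succeq c_0I_p/2$ for large $L$. The vector

$$\chi=C_L^{-1}\{\delta_L-E(\delta_L\mid U,V)\}$$

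is bounded, and satisfies $E(\chi\mid U,V)=0$ and $E(\delta\chi^T\mid U,V)=I_p$.

Let $\nu$ be the uniform law on a centered ball in the hyperplane $\bar\beta_x^\perp$, small enough that $|x^T\chi|\le1$ on the ball. If $p=1$, it is the point mass at zero. Given all variables introduced so far, draw $\xi$ from the law $(1+x^T\chi)\,\nu(dx)$. The two moment identities for $\chi$ show that $\xi$ has law $\nu$, that it is independent of $(U,V,\zeta)$, and that $E(\delta\mid U,V,\zeta,\xi)=\xi$.

*The structure.* Define

$$\bar U=E(U\mid\bar T)+\xi,\qquad\bar X=\Gamma W+\Pi Z+\bar U,\qquad\bar\delta=X^*-\bar X.$$

The vector $\bar U$ is centered and independent of $V$. It has an exponential moment by Jensen's inequality. It has a density, because $\bar\beta_x^T\bar U=\bar T$ has one and, given $\bar T$, so does the component of $\bar U$ in $\bar\beta_x^\perp$.

Next, $E(U+\delta\mid\bar T,\xi,V)=\bar U$, so $E(\bar\delta\mid\bar X,V)=0$. Finally, the new index is $\bar\eta=c\alpha+c\theta^TV+\bar T=c\eta+\zeta$. Thus $Y=1\{\bar\eta+\bar\epsilon>0\}$, with $\bar\epsilon$ independent of $(\bar X,X^*,V)$. So (1)–(3) hold with parameter $\bar\psi$, and $(Y,X^*,V)$ is unchanged. $\square$

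**Proof of Corollary 1.** Put $a=H^T\beta_x$, and let $c_{jk}$ be the $k$th cumulant of $F_j$. The $j$th entry of $H^{-1}\kappa_k$ is $c_{jk}a_j^{k-1}$.

For the non-normal components, choose distinct orders $k_j\ge3$ with $c_{jk_j}\ne0$. Consider the determinant of $(c_{jk_i}a_j^{k_i-1})_{i,j}$, with $i$ and $j$ ranging over these components. It is a nonzero polynomial in $a$, because the monomial $\prod_ja_j^{k_j-1}$ arises only from the diagonal.

Hence, for almost every $a$, the vectors $H^{-1}\kappa_k$, $k\ge3$, span exactly the $p-p_0$ non-normal coordinates. If $p_0\ge1$, then $H^{-1}\kappa_2$ lies outside this span for almost every $a$. The linear map $H\mapsto H^T\beta_x$ is onto, so both statements hold for almost every $H$. Given $H$, almost every $\Gamma$ raises each rank by $l$, up to the maximum $p$. $\square$

Below, $C$ is a constant that may change between occurrences. In statements about $\mathcal P_p(M)$, it depends only on $M$ and $f$. Put $\Delta=\hat\mu-\mu$ and $\rho=Y\tilde X^*-\mu(V)$. The following lemma uses the series argument of Newey (1997).

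**Lemma A1.** *Under the assumptions of Theorem 2, and also uniformly over $\mathcal P_p(M)$ with $p\le\log n$, the following are $O_p(n^{-1/2}\log^Cn)$: the norm $\|\hat B_1-B_1\|$, and the suprema over $\mathcal C$ of the norms of $\Delta$ and of its first and second partial derivatives. Under the assumptions of Theorem 2, every bounded measurable function $a$ satisfies*

$$\int a\Delta=\frac1n\sum_{i=1}^n\frac{1_{\mathcal C}(V_i)a(V_i)}{f(V_i)}\rho_i+o_p(n^{-1/2}). \tag{A3}$$

**Proof.** The least squares formula gives $\|\hat B_1-B_1\|=O_p(\sqrt{p/n})$.

The function $\Phi$ is entire and bounded on horizontal strips. So each component $\mu_j$ is entire and bounded by $C$ on the complex polydisc of radius 16. Let $\pi_j$ be its Taylor polynomial of total degree $N$. Cauchy's estimate for $z\mapsto\mu_j(zv)$ gives $|\mu_j-\pi_j|\le C8^{-N}\le Cn^{-2}$ on the polydisc of radius 2. A second application gives the same bound on $\mathcal C$ for the first two derivatives.

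Let $P(v)$ be a basis of the polynomials of degree at most $N$, orthonormal in $L^2(f1_{\mathcal C})$ and set to zero outside $\mathcal C$. Comparison with Legendre polynomials gives $\sup\|P\|^2\le C(N+1)^{2d}$. Therefore $\hat\Sigma=n^{-1}\sum_iP(V_i)P(V_i)^T$ satisfies $E\|\hat\Sigma-I\|^2=O(n^{-1}\log^Cn)$.

The coefficient vector of $\hat\mu_j-\pi_j$ is $\hat\Sigma^{-1}(z_j+y_j)$, where

$$z_j=\frac1n\sum_iP(V_i)\rho_{ij},\qquad \|y_j\|=O(n^{-2}\log^Cn).$$

The conditional variance of each component of $\rho$ is bounded on $\mathcal C$, so $E\|z_j\|^2=O(n^{-1}\log^Cn)$. Summing over $j$ gives the bound for $\Delta$. By Markov's inequality for polynomials, each derivative costs at most a factor $N^2$.

Finally, let $w=\int aP$. Its norm is bounded by Bessel's inequality, so $\int a\Delta_j=w^Tz_j+o_p(n^{-1/2})$. The function $w^TP$ is the projection of $a/f$ on the polynomials of degree at most $N$, and it converges to $a/f$ in $L^2(f1_{\mathcal C})$. Replacing it by $a/f$ changes $w^Tz_j$ by a centered term with variance $o(1/n)$. $\square$

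**Proof of Theorem 2.** *Rank of $G$.* Suppose $u^TGu=0$. Then $u^TD=0$ on $\mathcal C$, and hence on $\mathbb R^d$ by analyticity. Write $u=(u_0,u_x^T,u_z^T)^T$ and $t=\alpha+\theta^Tv$. By (5),

$$(u_0+u^TBv)E\varphi(t+T)+E\{u_x^TU\varphi(t+T)\}=0.$$

So $u^TBv$ depends on $v$ only through $\theta^Tv$, and $B^Tu=a\theta$ for some $a$. Hence $u=a\psi+(h_0,h^T,-h^T\Pi)^T$, with $h_0$ a scalar and $\Gamma^Th=0$. The equation becomes

$$E[\{a(t+T)+h_0+h^TU\}\varphi(t+T)]=0\quad\text{for all }t.$$

Multiply by $e^{-zt}$ and integrate over $t$. For small $z$, this gives the equivalent equation $h_0-az+h^T\kappa(z)=0$. That is,

$$h_0=0,\qquad a=h^T\kappa_2,\qquad h^T\kappa_k=0\quad(k\ge3).$$

If $r_3=p$, then $h=0$, and so $u=0$. If $r_3<p$, a solution with $h\ne0$ exists. Reversing the steps gives $u\ne0$ with $u^TD=0$.

*Part (a).* By (6), the function $\hat e=\partial^2\hat\mu_0+b^T\hat D$ satisfies

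$$\hat e=\partial^2\Delta_0+b^T\partial\Delta-\theta_1^2\Delta_0-b^T(\hat B_1-B_1)\hat\mu_0,\qquad \hat b-b=-\hat G^{-1}\int\hat D\hat e\,\omega. \tag{A4}$$

By Lemma A1, $\hat e$ and $\hat D-D$ are uniformly $O_p(n^{-1/2}\log^Cn)$. With $\Xi=\omega D$, it follows that

$$\hat b-b=-G^{-1}\int\Xi\hat e+o_p(n^{-1/2}).$$

Both $\Xi$ and $\partial\Xi$ vanish at $v_1=\pm1$. We can therefore integrate by parts without boundary terms and apply (A3). This shows that $\hat B_1$ and $\hat b$ are asymptotically linear, with influence functions

$$K_B=(0,R^T,0^T)^T\,[\{E(VV^T)\}^{-1}V]_1,$$

$$K_b=G^{-1}\left[\frac{1_{\mathcal C}(V)}{f(V)}\Big\{\partial\Xi(V)\,b^T\rho-(\partial^2\Xi-\theta_1^2\Xi)(V)\,\rho_0\Big\}+\Big(\int\Xi\mu_0\Big)b^TK_B\right].$$

Here $\rho_0=Y-\mu_0(V)$. Both functions are centered and square integrable. The sign in the definition of $\tilde\psi$ equals that of $\theta_1$ with probability tending to one. By the delta method, $\tilde\psi$ has influence function

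$$K=\frac{K_b}{\theta_1}-\psi\,\frac{B_1^TK_b+b^TK_B}{2\theta_1^2}. \tag{A5}$$

The central limit theorem gives (a).

*Part (b).* The SCAD penalty is nonnegative, equals $\lambda x$ on $[0,\lambda]$, and equals a constant of order $\lambda^2$ beyond a fixed multiple of $\lambda$. Since $Q_n(\hat\psi)\le Q_n(\psi)=o_p(1)$, the estimator $\hat\psi$ is consistent.

With probability tending to one, the nonzero slopes then receive the same penalty at $\hat\psi$ as at $\psi$. Cancelling these terms in $Q_n(\hat\psi)\le Q_n(\psi)$ gives $\hat\psi-\tilde\psi=O_p(n^{-1/2})$.

So, with probability tending to one, $|\hat\psi_j|<\lambda_n$ for all $j\notin J$. If such a coordinate were nonzero, stationarity would give $\lambda_n=|[A_n(\hat\psi-\tilde\psi)]_j|$. The right side is $O_p(n^{-1/2})$, so this event has vanishing probability. Stationarity in the coordinates $J$ now gives

$$\hat\psi_J-\psi_J=(A_n)_{JJ}^{-1}[A_n(\tilde\psi-\psi)]_J,$$

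and (b) follows from (a). $\square$

**Proof of Theorem 3a.** We use Le Cam's two-point method. The two laws are made close by matching Taylor coefficients, in the spirit of moment-matching lower bounds such as that of Cai and Low (2011).

*A nearly invisible direction.* Let $m(t)=E\{U\Phi(t+T)\}$. Choose a unit vector $h$ satisfying the $p-1$ linear equations

$$h^T\gamma=0,\qquad h^Tm^{(k)}(\alpha)=0\quad(k=0,\dots,p-3).$$

Fourier inversion gives, for $k\ge1$,

$$\sup|\Phi^{(k)}|\le\frac1{2\pi}\int_{\mathbb R}|x|^{k-1}e^{-x^2/2}dx\le k^{k/2}.$$

Also $E|h^TU|\le M$ and $|\theta|\le M^2$. Taylor's theorem, with the derivative of order $p-2$ in the remainder, yields

$$|h^Tm(\alpha+\theta w)|+|\theta h^Tm'(\alpha+\theta w)|\le(C/p)^{p/2},\qquad|w|\le1. \tag{A6}$$

By (5), $(0,h^T)D(w)=\theta h^Tm'(\alpha+\theta w)$. After enlarging $C$, this proves the bound on $\Lambda$. Define $\varepsilon=\varepsilon_n$ with this $C$.

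*Two designs.* Put $\gamma_0=\gamma/\theta$ and $L=I_p-\varepsilon\gamma_0h^T$. Then $L^{-1}=I_p+\varepsilon\gamma_0h^T$ and $L\gamma=\gamma$. The second design has the same $\alpha$ and $\gamma$, and

$$\bar\beta=\beta+\varepsilon h,\qquad\bar U=LU.$$

Since $\bar\beta^TL=\beta^T$, we have $\bar X=LX$ and $\bar\eta=\eta$.

*Two error laws.* In both structures, toss a fair coin independently of $(U,W)$. Set $R=2U$ on heads and $R=\xi\gamma_0$ on tails, and let $X^*=\gamma W+R$. Given all these variables, draw $Y$ with success probability $\Phi(\eta)$.

In the first structure, $\xi$ is an independent random sign. In the second, let $\mathcal E=\{2\varepsilon|h^TU|\le1\}$. On $\mathcal E$, let

$$P(\xi=\pm1\mid U,W)=\tfrac12\mp\varepsilon h^TU,$$

and off $\mathcal E$, let $\xi=-2\varepsilon h^TU$.

Then $E(R\mid U,W)$ equals $U$ in the first structure and $LU=\bar U$ in the second. So (2) holds in both. Because $\|\gamma_0\|\le M^2$ and $\varepsilon\le1$, both belong to $\mathcal P_p(M')$ for some $M'$ depending only on $M$.

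*Distance.* Sub-Gaussianity gives $P(\mathcal E^c)\le2\exp\{-(\log n)^2/(8M^2)\}\le n^{-2}$ for large $n$. Modify the second law by using a random sign off $\mathcal E$. This changes the law of the sample by at most $1/n$ in total variation.

Now reveal the coin, which can only increase the distance. On heads, the two laws agree. On tails, given $W=w$, there are four possible values of $(Y,\xi)$. Under the first law, each has probability at least $1/C$, since $\alpha+\theta w$ and $ET^2$ are bounded. Because $EU=0$, each of these probabilities differs under the modified second law by at most

$$\varepsilon\{|h^Tm(\alpha+\theta w)|+E(|h^TU|1_{\mathcal E^c})\}\le\varepsilon\{(C/p)^{p/2}+M/n\},$$

where $C$ is the constant used to define $\varepsilon$. So the chi-squared divergence for one observation is $O(1/(n\log^2n))$. The divergence for $n$ observations tends to zero, and hence so does the total variation distance. $\square$

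**Proof of Theorem 3b.** *Upper bound.* Write $\|a\|_\omega^2=\int a^2\omega$. By (A4), $(\hat b-b)^T\hat D$ is an orthogonal projection of $-\hat e$. Hence

$$\big(\Lambda-C\sup\|\hat D-D\|\big)\|\hat b-b\|\le\|(\hat b-b)^T\hat D\|_\omega\le\|\hat e\|_\omega.$$

On $\mathcal P_p^*(M)$, we have $\Lambda\ge n^{-s/2+o(1)}$ and $\|b\|\le C$. Since $s<1$, Lemma A1 shows that the factor on the left exceeds $\Lambda/2$ with probability tending to one, in which case $\hat G$ is invertible. It also gives $\|\hat b-b\|=O_p(n^{-(1-s)/2+o(1)})$, uniformly over the class. Both $|\theta|$ and $|\int\partial\mu_0|$ are bounded away from zero on the class, so $\tilde\psi$ has the same rate.

*A well-conditioned design.* Let $\alpha=0$, and let $\beta=\gamma$ be the first unit vector. Let $T,\zeta_2,\dots,\zeta_p$ be iid standard normal. Let $s_2,\dots,s_p$ be the first $p-1$ terms of the sequence

$$\cos(2x/\sqrt p),\ \sin(2x/\sqrt p),\ \cos(4x/\sqrt p),\ \sin(4x/\sqrt p),\ \dots$$

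Set $U_1=T$ and $U_j=\zeta_j+p^{-1/2}\{s_j(T)-Es_j(T)\}$ for $j\ge2$. Then $U$ has a density. It is a standard normal vector plus a centered vector of norm at most 2, so it is sub-Gaussian with an absolute constant. We claim that $\Lambda\ge(Cp)^{-p/2}$ for an absolute constant $C$.

As a function of $x$, $\varphi(x)\varphi(w+x)$ is $e^{-w^2/4}/(2\sqrt\pi)$ times the $N(-w/2,1/2)$ density. Let $r=\lfloor p/2\rfloor$. For $u=(u_0,\dots,u_p)^T$, Equation (5) gives

$$u^TD(w)=\frac{e^{-w^2/4}}{2\sqrt\pi}\,Q(w),\qquad Q(w)=a_0+\frac{u_1w}2+\sum_{0<|j|\le r}a_je^{ijw/\sqrt p}.$$

With the convention $u_{p+1}=0$, the coefficients are

$$a_{\pm j}=\frac{e^{-j^2/p}}{2\sqrt p}(u_{2j}\pm iu_{2j+1}),\qquad a_0=u_0-p^{-1/2}\sum_{j\ge2}u_jEs_j(T).$$

As $j^2/p\le p/4$, it follows that

$$\|u\|\le C^p\max\big(|u_1|,\ \max_{|j|\le r}|a_j|\big). \tag{A7}$$

Let $Q_1(w)=Q(w+\frac1{4p})-Q(w-\frac1{4p})$ and $z=e^{iw/\sqrt p}$. Then $z^rQ_1(w)$ is a polynomial in $z$ of degree at most $2r$. Its coefficients are $u_1/(4p)$ and $2i\sin\{j/(4p^{3/2})\}a_j$ for $0<|j|\le r$. Each multiplier of $u_1$ or $a_j$ here has modulus at least $1/(4p^{3/2})$.

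Fix $w\in[-1/4,0]$, and interpolate at the points $w_k=w+k/(8r)$, $k=0,\dots,2r$. The corresponding nodes satisfy $|z_k-z_{k'}|\ge|k-k'|/(16r\sqrt p)$. By Lagrange's formula, every coefficient of the polynomial has modulus at most

$$\sum_{k=0}^{2r}\frac{2^{2r}(16r\sqrt p)^{2r}}{k!\,(2r-k)!}|Q_1(w_k)|\le(32e\sqrt p)^{2r}\sum_{k=0}^{2r}|Q_1(w_k)|.$$

Here we used $k!(2r-k)!\ge(r/e)^{2r}$. Averaging over $w$ shows that $|u_1|$ and all $|a_j|$ with $j\ne0$ are at most

$$(Cp)^{p/2}\int_{-1/2}^{1/2}|Q(w)|\,dw.$$

Integrating the definition of $Q$ gives the same bound for $|a_0|$, with a larger $C$. The integral is at most $C\|u^TD\|_\omega$. Together with (A7), this proves the claim.

*Lower bound.* Apply the construction in part (a) to this design. The second structure has $\bar D=\operatorname{diag}(1,L)D$ and $\|L^{-1}\|\le2$, so $\bar\Lambda\ge\Lambda/2$. Both structures therefore lie in $\mathcal P_p^*(M)$ once $M$ exceeds an absolute constant.

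Their parameters are at distance $\varepsilon_n=n^{-(1-s)/2+o(1)}$, and their sample laws are at total variation distance $o(1)$. Hence any estimator has error at least $\varepsilon_n/2$ with probability at least $1/2-o(1)$ under one of them. $\square$
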